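\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{fullstatement}[1]{\par\medskip\noindent\textbf{#1 (full statement).}\ \itshape}{\par\medskip}

\title{Identifiable Disease Evidence:\\ A Short Proof by Degrees and Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
Cohorts that enroll patients differently can disagree about what a measurement says about disease. Zhu et al.\ showed that, in a Gaussian mixture model, unlabeled cohorts determine a minimal linear statistic carrying this disagreement, together with the disease evidence left after conditioning on it. We give a shorter, self-contained proof of their full theorem, including the uniqueness of Gaussian mixtures and both of their alignment conditions. Differentiation separates the components of a cohort. One quadratic equation matches the states across cohorts. The common periods of the density ratios then give minimality, invariance and transfer to target cohorts. The proof needs no integral transform, generic direction, tail limit, incidence geometry or conditional variance. The quadratic equation also explains why three cohorts are required, and it extends to any number of states.
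\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{C}{linical} data carry traces of the rules by which patients were recruited. If the cases in one study are older than the controls, every measurement that changes with age looks like a sign of disease there, and it may point the other way in the next study. One would like to remove this part of the evidence and keep the rest.

The task is harder when the disease state is hidden. Each cohort then supplies only a mixture, and nothing marks which of its components corresponds to a given component of another cohort. Zhu, Jiang, Guo, Wu, Sun and Liu~\cite[Thm.~1]{zhu} resolved this for Gaussian mixtures, in the theorem on which their DISCERN method rests. Under either of two alignment conditions, the source laws identify a smallest linear \emph{selection statistic}. They also identify the \emph{conditional disease evidence} given that statistic, up to one relabeling of the states.

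Their proof is elementary, but it draws on three separate sets of tools. Asymptotics of moment-generating functions along a generic direction recover the components. The geometry of points on two lines aligns them. The support and variance of a conditioned Gaussian give minimality. This raises a question: \emph{How much of that apparatus does the theorem need?}

We show that all three can be dropped (Table~\ref{tab:compare}). The first two become facts about the degree of a polynomial. The third becomes an inclusion of subspaces, once the selection statistic is described by the translations that leave every density ratio unchanged.

The paper (i)~proves the theorem under its original hypotheses, without invoking any earlier identifiability or sufficiency theorem (Section~\ref{sec:theory} and Appendices~\ref{app:lemma}--\ref{app:theorem}); (ii)~shows by an example that two cohorts would not suffice (Section~\ref{sec:example}); and (iii)~carries the alignment argument over to any number of states (Section~\ref{sec:more}). The proof in (i) uses neither (ii) nor (iii).

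\begin{table}[t]
\centering\footnotesize
\caption{\textbf{What each step uses} in the two proofs.}
\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.19\linewidth}>{\raggedright\arraybackslash}p{0.41\linewidth}>{\raggedright\arraybackslash}p{0.29\linewidth}@{}}
\toprule
Step & Zhu et al.~\cite[App.~A]{zhu} & This paper\\
\midrule
Components & Generic projection, moment-generating functions, ordering by variance and mean, tail limit & Product rule and comparison of degrees\\
\addlinespace
Alignment & Centroid, recentring, uniqueness of two covering lines & One quadratic equation\\
\addlinespace
Minimality & Support and variance of a conditioned Gaussian & The inclusion $\ker A^\top\subseteq\cW$\\
\addlinespace
Evidence & Cancellation in coordinates, with checks for reference cohort, basis and targets & The same cancellation, done once on cosets of the period space $\cW$\\
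\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\label{sec:related}

\subsection{Conditional evidence and linear sufficiency}
The model, the theorem and the only earlier proof known to us are those of Zhu et al.~\cite{zhu}. We keep their central observation: a same-state density ratio is log-linear, and it cancels under conditioning. That cancellation is an instance of the Fisher--Neyman factorization criterion~\cite{halmos}. Peters, Redner and Decell~\cite{peters} characterized linear sufficient statistics, including those of normal families. Testing a linear statistic by translating along its kernel is likewise a standard idea. Its role here is to let one subspace account for both minimality and invariance.

\subsection{Identifiability of Gaussian mixtures}
Finite Gaussian mixtures were shown to be identifiable by Teicher~\cite{teicher} on the line and by Yakowitz and Spragins~\cite{yakowitz} in $\R^d$. The proofs in \cite{zhu} and in Delon and Desolneux~\cite{delon} follow the latter in projecting onto a suitable line. Fraiman, Moreno and Ransford~\cite{fraiman} instead deduce linear independence from a several-variable form of Borel's theorem on sums of exponentials~\cite{borel}. Only polynomial exponents are needed for Gaussians. That case yields to the classical device of differentiating one term away, familiar from linear differential equations. We write this argument out in full and claim no originality for it.

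\subsection{Recovering unknown correspondences}
In mixtures of regressions, component labels can switch from one covariate value to another; see Hennig~\cite{hennig} and the survey in \cite[Sec.~5.2]{gormley}. Aligning cohorts is a related problem in which the covariate is itself unobserved. Power sums are used to eliminate an unknown permutation in shuffled regression by Abid, Poon and Zou~\cite{abid}, Song, Choi and Shi~\cite{song}, and Tsakiris et al.~\cite{tsakiris}. We borrow that idea and apply the second power sum to the state labels, after expressing them as a linear function of the means.

\section{Problem formulation}
\label{sec:setting}

\paragraph*{Source cohorts}
We work in the setting of \cite{zhu}. A hidden state $S\in\{0,\dots,K-1\}$ and a vector $Z\in\R^d$ are drawn in each source cohort $e$. The density of $Z$ is
\begin{equation}
p_e=\sum_{s=0}^{K-1}\pi_{es}f_{es},\qquad
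f_{es}=\mathcal N(\,\cdot\,;\mu_{es},\Sigma_s),
\label{eq:mixture}
\end{equation}
where $f_{es}$ is the density given $S=s$. The weights are positive, each $\Sigma_s$ is positive definite, and no cohort contains the same component twice.

\paragraph*{Alignment conditions}
Call the model \emph{admissible} if it meets one of the two conditions of \cite[Prop.~1]{zhu}:
\begin{itemize}
\item[(D)] The matrices $\Sigma_s$ are pairwise distinct.
\item[(P)] $K=3$, the matrices $\Sigma_s$ are equal, and
\begin{equation}
\mu_{es}=s\,a+(s-1)\kappa_e\nu,\qquad s=0,1,2,
\label{eq:parallel}
\end{equation}
for linearly independent $a,\nu\in\R^d$ and scalars $\kappa_e$ taking at least three values over the sources.
\end{itemize}
The standing assumption of three cohorts in \cite{zhu} is part of (P) and is not needed under (D).

\paragraph*{Selection statistic and evidence}
Fix a source cohort $e_0$ and put
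\begin{equation}
\beta_{es}=\Sigma_s^{-1}(\mu_{es}-\mu_{e_0s}),\qquad
\cU=\spn\{\beta_{es}\},
\label{eq:span}
\end{equation}
the span being over all sources and states. Let the columns of $\Gamma$ be a basis of $\cU$, and set $U=\Gamma^\top Z$. Given a positive prior $\pi$, the evidence and the reference posterior are
\begin{equation}
\begin{aligned}
T_s(z)&=\log\frac{f_{es}(z)}{f_{e0}(z)}
-\log\frac{p_e(u\mid s)}{p_e(u\mid 0)},\quad u=\Gamma^\top z,\\
q_\pi(s\mid z)&=\frac{\pi_s\exp T_s(z)}{\sum_j\pi_j\exp T_j(z)}.
\end{aligned}
\label{eq:target}
\end{equation}
All densities are taken in their continuous versions. On a zero-dimensional space, Lebesgue measure means the unit point mass. A target cohort $t$ is \emph{covered} if $f_{ts}=\mathcal N(\,\cdot\,;\mu_{ts},\Sigma_s)$ and $\beta_{ts}\in\cU$ for every $s$. This is assumption (A4) of \cite{zhu}.

\paragraph*{Problem}
Only the source densities $p_e$ are observed. To prove identifiability, we must compare any two admissible models that produce them. Primes will mark the second model. We do not assume that the two have the same number of states or meet the same condition.

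\subsection{An exact example with two cohorts}
\label{sec:example}
Take $d=2$, identity covariances and equal weights in Equation~\eqref{eq:parallel}, but allow only two cohorts. Compare
\[
\begin{aligned}
a&=(1,0),&\nu&=(0,1),&(\kappa_1,\kappa_2)&=(0,1),\\
a'&=(1,0),&\nu'&=(2,1),&(\kappa'_1,\kappa'_2)&=(0,-1).
\end{aligned}
\]
In both models the first cohort has the set of means $\{(0,0),(1,0),(2,0)\}$ and the second has $\{(0,-1),(1,0),(2,1)\}$. The source laws therefore agree, yet $\cU=\R\nu$ differs from $\cU'=\R\nu'$. Recovering every component of every cohort is thus not enough, and the number three in (P) cannot be lowered.

\section{Identifying the evidence from degrees and periods}
\label{sec:theory}

We treat one cohort, then the correspondence between cohorts, and then the evidence. This section states the results and the idea behind each. Appendix~\ref{app:proofs} contains the complete arguments.

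\subsection{Separating the components by differentiation}

\begin{lemma}[Independence of Gaussians]\label{lem:independent}
Distinct Gaussian densities on $\R^d$ are linearly independent.
\end{lemma}

Repeated differentiation kills a polynomial. It never kills a nonzero polynomial times $\exp Q$ if the polynomial $Q$ involves the variable of differentiation. After division by one of its exponentials, any linear relation can therefore be shortened, so none exists.

\subsection{Aligning the states by a sum of squares}

\begin{proposition}[One relabeling for all cohorts]\label{prop:align}
If two admissible models have the same source laws, then $K=K'$ and there is one permutation $\sigma$ such that $f_{es}=f'_{e\sigma(s)}$ and $\pi_{es}=\pi'_{e\sigma(s)}$ for all sources $e$ and states $s$.
\end{proposition}

Under (D) the covariance names the state. Under (P) a linear functional of the mean returns the label used by the second model. The squares of these labels add up to $0+1+4$, whatever their order. This gives a quadratic equation for $\kappa_e$, which can have three roots only if it is trivial. In Section~\ref{sec:example} the equation is $8\kappa^2-8\kappa=0$, and the two cohorts sit at its two roots.

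\subsection{Conditioning along the common periods}

\begin{theorem}[Conditional evidence; Zhu et al.~\cite{zhu}]\label{thm:main}
In an admissible model, a statistic $A^\top Z$ determines all same-state density ratios between sources exactly when $\cU\subseteq\col(A)$. All sources share one law of $Z$ given $(U,S)$. The source laws determine $\cU$. They also determine $T$ and $q_\pi$ up to a single relabeling of the states, applied to the baseline and the prior as well. The same conclusions hold when covered targets are included.
\end{theorem}

Call $w$ a \emph{period} of a function $g$ if $g(z+w)=g(z)$ for all $z$. The periods common to the density ratios form the space $\cW=\cU^\perp$. A linear statistic retains these ratios precisely when its kernel lies in $\cW$, which is minimality. Conditioning on $U$ confines $Z$ to a coset of $\cW$, where each ratio is constant and is removed by normalization. The normalized densities give $T$ and $q_\pi$ with no choice of coordinates.

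\subsection{Allowing any number of states}
\label{sec:more}
The sum of squares is not tied to three states or to a single direction of shift. Consider the condition
\begin{itemize}
\item[(L)] $\mu_{es}=m_s+\kappa_e\nu_s$, the scalars $\kappa_e$ take at least three values, and the pairs $(\Sigma_s,\,m_s+N)$ are distinct, where $N=\spn\{\nu_0,\dots,\nu_{K-1}\}$.
\end{itemize}
It includes (P) and all translates of (P).

\begin{proposition}[Three cohorts for any $K$]\label{prop:more}
Proposition~\ref{prop:align} and Theorem~\ref{thm:main} remain true if admissibility is defined by \textup{(L)}.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

The identification theorem behind DISCERN follows from three small facts: differentiation removes polynomials, a nonzero quadratic has at most two roots, and a constant factor disappears on normalizing. The second fact accounts for the three cohorts in the hypothesis and works for any number of states. Like the original theorem, our results concern population laws in given Gaussian coordinates. They do not address estimation from samples or the learning of those coordinates.

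\begin{thebibliography}{13}

\bibitem{zhu}
X.~Zhu, P.~Jiang, J.~Guo, J.~Wu, L.~Sun, and Y.~Liu, ``DISCERN: Identifiable disease evidence for generalizable medical multimodal learning,'' arXiv:2610.23952, 2026.

\bibitem{halmos}
P.~R. Halmos and L.~J. Savage, ``Application of the Radon--Nikodym theorem to the theory of sufficient statistics,'' \emph{Ann. Math. Statist.}, vol.~20, pp.~225--241, 1949.

\bibitem{peters}
B.~C. Peters, Jr., R.~Redner, and H.~P. Decell, Jr., ``Characterizations of linear sufficient statistics,'' \emph{Sankhy\=a Ser.~A}, vol.~40, pp.~303--309, 1978.

\bibitem{teicher}
H.~Teicher, ``Identifiability of finite mixtures,'' \emph{Ann. Math. Statist.}, vol.~34, pp.~1265--1269, 1963.

\bibitem{yakowitz}
S.~J. Yakowitz and J.~D. Spragins, ``On the identifiability of finite mixtures,'' \emph{Ann. Math. Statist.}, vol.~39, pp.~209--214, 1968.

\bibitem{delon}
J.~Delon and A.~Desolneux, ``A Wasserstein-type distance in the space of Gaussian mixture models,'' \emph{SIAM J. Imaging Sci.}, vol.~13, 2020; arXiv:1907.05254.

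\bibitem{fraiman}
R.~Fraiman, L.~Moreno, and T.~Ransford, ``A Cram\'er--Wold theorem for mixtures,'' arXiv:2410.22038, 2024.

\bibitem{borel}
\'E.~Borel, ``Sur les z\'eros des fonctions enti\`eres,'' \emph{Acta Math.}, vol.~20, pp.~357--396, 1897.

\bibitem{hennig}
C.~Hennig, ``Identifiability of models for clusterwise linear regression,'' \emph{J. Classification}, vol.~17, pp.~273--296, 2000.

\bibitem{gormley}
I.~C. Gormley and S.~Fr\"uhwirth-Schnatter, ``Mixtures of experts models,'' arXiv:1806.08200, 2018.

\bibitem{abid}
A.~Abid, A.~Poon, and J.~Zou, ``Linear regression with shuffled labels,'' arXiv:1705.01342, 2017.

\bibitem{song}
X.~Song, H.~Choi, and Y.~Shi, ``Permuted linear model for header-free communication via symmetric polynomials,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.

\bibitem{tsakiris}
M.~C. Tsakiris, L.~Peng, A.~Conca, L.~Kneip, Y.~Shi, and H.~Choi, ``An algebraic-geometric approach for linear regression without correspondences,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020; arXiv:1810.05440.

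\end{thebibliography}

\appendices
\section{Complete statements and proofs}
\label{app:proofs}

\subsection{Differentiation and Lemma~\ref{lem:independent}}
\label{app:lemma}

\begin{proof}
We rule out every identity
\[
\sum_{j=1}^{J}R_j\exp Q_j=0\quad\text{on }\R^d,\qquad J\ge1,
\]
in which the $R_j$ and $Q_j$ are real polynomials, no $R_j$ is zero, and no $Q_i-Q_j$ with $i\ne j$ is constant. This suffices, because Gaussian densities are exponentials of polynomials and distinct probability densities are never proportional.

Take such an identity with $J$ least; clearly $J\ge2$. Dividing by $\exp Q_1$, we may assume $Q_1=0$. Choose a partial derivative $\partial$ with $\partial Q_2\ne0$. Applying $\partial$ replaces each $R_j$ by $\partial R_j+R_j\,\partial Q_j$. Enough repetitions turn $R_1$ into zero. At every step $R_2$ stays nonzero, since $R_2\,\partial Q_2$ has higher degree than $\partial R_2$ (with $\deg 0=-\infty$). Dropping the zero terms leaves a shorter identity, a contradiction.
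\end{proof}

\subsection{The sum of squares and Proposition~\ref{prop:align}}
\label{app:align}

\begin{proof}
The weights are positive, so by Lemma~\ref{lem:independent} each source $e$ has a bijection $\sigma_e$ between the two sets of states with $f_{es}=f'_{e\sigma_e(s)}$ and matching weights. In particular, the models have the same list of covariances, so both satisfy (D) or both satisfy (P). We show that $\sigma_e$ does not depend on $e$.

Under (D) this follows from $\Sigma'_{\sigma_e(s)}=\Sigma_s$. Under (P), take a linear functional $\ell$ with $\ell(a')=1$ and $\ell(\nu')=0$. Then $\ell(\mu'_{es})=s$ for all $e$ and $s$, and so
\begin{equation}
\sigma_e(s)=\ell(\mu_{es})=s\,\ell(a)+(s-1)\kappa_e\,\ell(\nu).
\label{eq:label}
\end{equation}
Squaring and summing over $s=0,1,2$ gives
\begin{equation}
5=5\,\ell(a)^2+4\,\ell(a)\ell(\nu)\,\kappa_e+2\,\ell(\nu)^2\kappa_e^2.
\label{eq:quadratic}
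\end{equation}
This holds for three values of $\kappa_e$, so $\ell(\nu)=0$. Hence $e$ drops out of Equation~\eqref{eq:label}.
\end{proof}

\subsection{Periods and the proof of Theorem~\ref{thm:main}}
\label{app:theorem}

\begin{fullstatement}{Theorem~\ref{thm:main}}
Take an admissible model. Let the cohort indices range over the sources together with any set, possibly empty, of covered targets.
\begin{enumerate}
\item[(a)] For any matrix $A$ with $d$ rows, $A^\top Z$ determines all the ratios $f_{e_1s}/f_{e_2s}$ if and only if $\cU\subseteq\col(A)$. Here ``determines'' may be read pointwise or almost surely.
\item[(b)] The law of $Z$ given $(U,S)$ is the same in every cohort. If the matrix $[\Gamma\ C]$ is invertible and $V=C^\top Z$, then $p_e(v\mid u,s)$ is a kernel $h_s(v\mid u)$ free of $e$, and at $(u,v)=(\Gamma^\top z,C^\top z)$,
\[
T_s(z)=\log h_s(v\mid u)-\log h_0(v\mid u).
\]
Neither $T$ nor $q_\pi$ depends on $e$, $e_0$, $\Gamma$ or $C$.
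\item[(c)] Any second admissible model with the same source laws has $\cU'=\cU$. With $\sigma$ from Proposition~\ref{prop:align} and the prior $\pi'_{\sigma(s)}=\pi_s$,
\[
T'_{\sigma(s)}-T'_{\sigma(0)}=T_s,\qquad
q'_{\pi'}(\sigma(s)\mid z)=q_\pi(s\mid z).
\]
\end{enumerate}
\end{fullstatement}

\begin{proof}
Covered targets add nothing to the span in Equation~\eqref{eq:span}, so we treat all cohorts alike. The quadratic terms cancel in the logarithm of $\rho_{es}=f_{es}/f_{e_0s}$, which gives
\begin{equation}
\rho_{es}(z+w)=\exp(\beta_{es}^\top w)\,\rho_{es}(z).
\label{eq:period}
\end{equation}
The periods common to all the ratios $f_{e_1s}/f_{e_2s}=\rho_{e_1s}/\rho_{e_2s}$ therefore form exactly the space $\cW=\cU^\perp=\ker\Gamma^\top$. As a space of periods, $\cW$ depends on neither $e_0$ nor $\Gamma$.

(a) If $A^\top Z$ determines the ratios and $w\in\ker A^\top$, then $\rho_{es}(z+w)=\rho_{es}(z)$ for almost every $z$. One such $z$ gives $\beta_{es}^\top w=0$ by Equation~\eqref{eq:period}. Thus $\ker A^\top\subseteq\cW$, that is, $\cU\subseteq\col(A)$. Conversely, if $\beta_{es}=Ab$, then $\rho_{es}(z)=\rho_{es}(0)\exp(b^\top A^\top z)$ for all $z$.

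(b) The level sets of $U$ are the cosets $z+\cW$. On such a coset, the conditional density of $Z$ in state $s$ is
\begin{equation}
k_s(z)=\frac{f_{es}(z)}{\int_{\cW}f_{es}(z+w)\,dw}.
\label{eq:kernel}
\end{equation}
It does not depend on $e$, because $f_{es}=\rho_{es}f_{e_0s}$ and $\rho_{es}$ is constant on the coset. By a linear change of variables, the denominator is $p_e(u\mid s)$ and the quotient is $p_e(v\mid u,s)$, each up to a positive constant depending only on $\Gamma$ and $C$. So the kernel $h_s$ is free of $e$, and Equation~\eqref{eq:target} becomes
\begin{equation}
T_s=\log\frac{k_s}{k_0}=\log\frac{h_s}{h_0},\qquad
q_\pi(s\mid\cdot\,)=\frac{\pi_sk_s}{\sum_j\pi_jk_j}.
\label{eq:final}
\end{equation}
The functions $k_s$ involve none of $e$, $e_0$, $\Gamma$ and $C$.

(c) By Proposition~\ref{prop:align}, the second model is the first with its states renamed by $\sigma$. It has the same source ratios, hence the same $\cW$ and $\cU$. Equation~\eqref{eq:kernel} gives $k'_{\sigma(s)}=k_s$, and Equation~\eqref{eq:final} gives both identities.
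\end{proof}

\subsection{More states: proof of Proposition~\ref{prop:more}}
\label{app:more}

\begin{proof}
Let two models satisfying (L) have the same source laws, and obtain the bijections $\sigma_e$ from Lemma~\ref{lem:independent} as before. Let $L$ be the orthogonal projection with kernel $N'$. Applying it to $\mu'_{e\sigma_e(s)}=\mu_{es}$ gives
\[
Lm'_{\sigma_e(s)}=Lm_s+\kappa_eL\nu_s.
\]
Take squared norms and sum over $s$. The left side does not depend on $e$. The right side is a polynomial of degree at most two in $\kappa_e$, whose $\kappa_e^2$ coefficient is $\sum_s\|L\nu_s\|^2$. Since $\kappa_e$ takes three values, every $L\nu_s$ is zero. Hence
\[
\bigl(\Sigma'_{\sigma_e(s)},\,Lm'_{\sigma_e(s)}\bigr)=(\Sigma_s,\,Lm_s).
\]
The pairs $(\Sigma'_j,Lm'_j)$ are distinct by (L), so $\sigma_e(s)$ does not depend on $e$. This is the conclusion of Proposition~\ref{prop:align}, and the proof of Theorem~\ref{thm:main} uses admissibility only through that conclusion.
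\end{proof}

\end{document}
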